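# Noise-Stabilized Density Ridges: Bandwidth Transitions in Subspace Constrained Mean Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Subspace Constrained Mean Shift (SCMS) algorithm was designed to extract the classical, or static, ridge of a density. Qiao recently showed that it is attracted to a different set, the stable ridge, and proved consistency for that set when $nh^{d+8}/\log n\to\infty$. We ask whether the target depends on the bandwidth $h$, and find that it does. Sampling noise in the third derivatives creates small attracting patches along repelling parts of the static ridge. Each ridge point has an explicit threshold $\tau_*(x)$. If $\log(1/h)/(nh^{d+6})\to\tau$, the output of SCMS stays away from a regular repelling point $x$ when $\tau<\tau_*(x)$, and lies at distance $h^{1-\tau_*(x)/\tau+o_P(1)}$ from it when $\tau_*(x)<\tau<\infty$. The limit set therefore grows from the stable ridge to the static ridge as $\tau$ increases. In particular, at the gradient-optimal bandwidth $h\asymp n^{-1/(d+6)}$, the original algorithm started at the data recovers the entire static ridge. Its Hausdorff error is then $n^{-1/(d+6)+o_P(1)}$, and no bandwidth improves this exponent if the ridge has a repelling point. We also locate a second sharp transition, beyond which the output fills open sets.

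## 1 Introduction

Density ridges summarize a point cloud by curves or surfaces along which the density is high [4, 5, 2]. They are usually computed with the SCMS algorithm of Ozertem and Erdogmus [13], applied to a kernel density estimator (KDE). The bandwidth of the KDE is ordinarily regarded as controlling how accurately a given target is estimated. In this paper we show that, for SCMS, it also determines which set is estimated.

### 1.1 Two Ridges and the SCMS Algorithm

Let $f$ be a density on $\mathbb R^d$, fix $1\le k\le d-1$, and let $g$ be either $f$ or $\log f$. Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\nabla^2g$. Let $\Pi$ be the orthogonal projection onto the span $E_\perp$ of the last $d-k$ eigenvectors, and put $\xi=\Pi\nabla g$. Order the eigenvalues $\mu_1,\dots,\mu_d$ of the Jacobian $J_\xi$ by decreasing real part. In the terminology of Qiao [15], the static and stable ridges are

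$$\mathcal R_{\rm static}(g)=\{\xi=0,\ \lambda_{k+1}<0\},\qquad \mathcal R_{\rm stable}(g)=\{\xi=0,\ \mathrm{Re}\,\mu_{k+1}<0\}.$$

We call a zero of $\xi$ *repelling* if $\mathrm{Re}\,\mu_1>0$.

Given an i.i.d. sample $X_1,\dots,X_n$ from $f$, let $\widehat f$ be the KDE with the standard Gaussian kernel $K$ and bandwidth $h=h_n$. Hats denote plug-in versions of all the quantities above. SCMS iterates

$$x_{m+1}=x_m+\alpha_n\widehat\xi(x_m).\tag{1}$$

The original algorithm is the case $g=\log f$, $\alpha_n=h^2$.

The analyses in [5, 18] impose an upper bound on the product of the first and third derivatives near the ridge. Qiao and Polonik [16] gave a density whose static ridge has a repelling part, which SCMS applied to the true density misses. They designed other algorithms to recover that part. Qiao [15] then identified the stable ridge as the attractor of SCMS. He proved consistency on domains without repelling points, under the condition $nh^{d+8}/\log n\to\infty$.

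The location of a ridge involves two derivatives of $f$, whereas its stability involves three. There is thus a range of bandwidths for which the KDE locates the ridge consistently but does not reproduce its stability. This range contains $h\asymp n^{-1/(d+6)}$, the optimal order for gradient estimation and a standard choice for mean shift [1]. This leads to our question: *which set does SCMS find when stability is decided by the sampling noise?*

### 1.2 The Stabilization Threshold: From Dynamics to Noise

The answer is governed by

$$\tau_n=\frac{\log(1/h)}{nh^{d+6}},\qquad \omega_n=h^2\tau_n=\frac{\log(1/h)}{nh^{d+4}}.$$

We construct two threshold functions, $\tau_*$ and $\omega_*$. Apart from borderline and degenerate points, the output of SCMS has the following limits.

| Bandwidth regime | Limit of the output |
|---|---|
| $\tau_n\to0$ | the stable ridge |
| $\tau_n\to\tau\in(0,\infty)$ | the part of the static ridge where $\tau_*\le\tau$ |
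| $\tau_n\to\infty$ and $\omega_n\to0$ | the whole static ridge |
| $\omega_n\to\omega\in(0,\infty)$ | the full-dimensional set where $\omega_*\le\omega$ |
| $\omega_n\to\infty$ | the whole domain |

The mechanism is as follows. A piece of a $k$-dimensional ridge meets about $h^{-k}$ nearly independent kernel windows. Across these windows, the error in the third derivative takes approximately every value in an ellipsoid of size $\sqrt{\tau_n}$. If one of these values makes the ridge attracting, then some window traps all the trajectories that start near its center.

The closest earlier phenomenon is the appearance of spurious modes in an undersmoothed KDE [11, 9, 6]. In our setting the additional attractors approximate true points of the static ridge, and the growing number of windows makes the threshold sharp. Our probabilistic lemmas are finite-dimensional versions of the functional laws of the logarithm of Deheuvels and Mason [3] and Mason [12], and use the same Poissonization idea. We prove them because we need them on thin and shrinking sets. Extremes of the Hessian error along a ridge were studied in [14] to construct confidence regions. To our knowledge, the dependence of the target of SCMS on the bandwidth has not been considered before.

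**Paper Organization.** Section 2 gives the assumptions, and Section 3 defines and computes $\tau_*$. Section 4 describes the sampling noise and its effect on the iteration. Section 5 contains the main theorem. Section 6 treats the second transition, criteria for consistency, and rates. Examples are in Appendix A and proofs are in Appendix B.

## 2 Assumptions and the Output Set

We work on a compact set $\mathcal D\subset\mathbb R^d$.

**Assumption (A1).** The density $f\in C^3(\mathbb R^d)$ has bounded derivatives of orders $0$ to $3$, and $f>0$ on $\mathcal D$.

**Assumption (A2).** $\lambda_{k+1}<\min(\lambda_k,0)$ on $\mathcal D$.

Put $\mathcal Z=\mathcal R_{\rm static}(g)\cap\mathcal D$ and $\mathcal R=\mathcal R_{\rm stable}(g)\cap\mathcal D$. Then $\mathcal Z$ is the zero set of $\xi$ in $\mathcal D$, and $\mathcal R\subset\mathcal Z$.

**Definition 1.** A point $x\in\mathcal Z\cap\mathrm{int}(\mathcal D)$ is *regular* if $\nabla g(x)\ne0$ and $J_\xi(x)$ has rank $d-k$.

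The next assumption is used only for some global statements. It allows repelling points (Appendix A.2).

**Assumption (A3).** The set $\mathcal Z$ is nonempty and lies in $\mathrm{int}(\mathcal D)$, the rank of $J_\xi$ is $d-k$ on $\mathcal Z$, and the critical points of $g$ in $\mathcal D$ are nondegenerate.

The remaining assumptions concern the algorithm. The sequences $h$ and $\alpha_n$ are positive and deterministic. We write $d(A|B)=\sup_{a\in A}\mathrm{dist}(a,B)$, with $d(\emptyset|B)=0$ and $\mathrm{dist}(a,\emptyset)=\infty$. The Hausdorff distance is $d_H(A,B)=\max\{d(A|B),d(B|A)\}$.

**Assumption (B1).** $h=O(n^{-c})$ for some $c>0$, and $nh^{d+2}/\log n\to\infty$.

**Assumption (B2).** $\alpha_n\min(1+\sqrt{\tau_n},\,h^{-1})\to0$.

**Assumption (B3).** The finite set $\mathcal I_n$ of starting points satisfies $d(\mathcal D|\mathcal I_n)=o_P(h)$. Unless $\tau_n\to\infty$, each starting point also has a Lebesgue density conditionally on the sample.

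**Remark 1.** The original step size $h^2$ always satisfies (B2). The sample satisfies the first part of (B3), since its covering radius on $\mathcal D$ is $O_P((\log n/n)^{1/d})$. The second part can be arranged by an arbitrarily small jitter. It only serves to exclude starting exactly on the stable manifold of a repelling point.

The *output of SCMS* is the set of limits of those sequences (1) that start in $\mathcal I_n$, remain in $\mathcal D$, and converge. Ties between eigenvalues may be broken arbitrarily. We let $\widehat{\mathcal X}_n$ denote either this output or the plug-in estimator $\mathcal R_{\rm stable}(\widehat g)\cap\mathcal D$, whose points are required to have $\widehat\lambda_k>\widehat\lambda_{k+1}$. All results hold for both choices, and also along subsequences of $n$.

**Notation and Conventions.** Assumptions (A1), (A2) and (B1)–(B3) are in force throughout. "With high probability" (w.h.p.) means with probability tending to one. Balls $B_r(x)$ are closed. A linear map is *Hurwitz* if all its eigenvalues have negative real part. We write

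$$\ell=\log(1/h)\asymp\log n,\qquad a_n=\sqrt{\tau_n},\qquad \Delta_n(x)=\mathrm{dist}(x,\widehat{\mathcal X}_n).$$

Finally, let $s=1$ if $g=f$ and $s=1/f$ if $g=\log f$, and put $\nu=s^2f$.

## 3 Geometry of the Stabilization Threshold

For $j=2,3$, define an operator $\Sigma_j$ and a norm on symmetric $j$-tensors by

$$\Sigma_jS=\int\langle S,\nabla^jK(u)\rangle\,\nabla^jK(u)\,du,\qquad \|S\|_K^2=\langle S,\Sigma_j^{-1}S\rangle .$$

The operator is positive definite because the distinct partial derivatives of $K$ are linearly independent.

Adding a cubic form centered at $x$ to $g$ leaves the gradient and Hessian at $x$ unchanged, but it can change the stability of $x$. We measure the smallest cubic that makes $x$ stable.

**Definition 2.** For $x\in\mathcal Z$ and a symmetric $3$-tensor $S$, let $g_S(z)=g(z)+\frac16S(z-x,z-x,z-x)$. The *stabilization threshold* is

$$\tau_*(x)=\frac{1}{2k\,\nu(x)}\inf\big\{\|S\|_K^2:\ x\in\mathcal R_{\rm stable}(g_S)\big\}.\tag{2}$$

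**Lemma 1.** *The infimum in (2) is finite. It equals the minimum of $\|S\|_K^2$ over those $S$ for which $x$ is not repelling for $g_S$. In particular, $\tau_*(x)>0$ if and only if $x$ is repelling. The function $\tau_*$ is continuous on $\mathcal Z$.*

The threshold has a simple form for hypersurfaces and for curves, which covers all ridges in dimensions two and three. Let $v_1,\dots,v_d$ be orthonormal eigenvectors of $\nabla^2g(x)$, and set

$$w_i=\sum_{b\le k}\frac{\langle\nabla g(x),v_b\rangle}{\lambda_b-\lambda_i}\,v_b,\qquad i>k.\tag{3}$$

**Proposition 1.** *Let $x\in\mathcal Z$ with $\nabla g(x)\neq0$.*

*(a) If $k=d-1$, then*

$$\tau_*(x)=\frac{4(4\pi)^{d/2}}{3(d-1)}\,\frac{\max(\mathrm{tr}\,J_\xi(x),0)^2}{\nu(x)\|w_d\|^2}.$$

*(b) If $k=1$, let $q_2,\dots,q_d$ be the eigenvalues of the symmetric matrix*

$$Q_{ij}=(\lambda_1-\lambda_i)\lambda_i\delta_{ij}-\nabla^3g(x)(\nabla g(x),v_i,v_j),\qquad i,j\ge2.$$

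*Then*

$$\tau_*(x)=\frac{2(4\pi)^{d/2}}{\nu(x)\|\nabla g(x)\|^2}\ \min_{t_i\ge q_i}\Big\{\sum_{i=2}^dt_i^2-\frac1{d+1}\Big(\sum_{i=2}^dt_i\Big)^2\Big\}.$$

The matrix $Q$ is the second variation of $\frac12\|\nabla g\|^2$ on a level set of $g$, familiar from the theory of gradient extremals [8].

## 4 Sampling Noise and the Empirical Dynamics

### 4.1 The Range of the Noise

Fix a compact neighborhood $U$ of $\mathcal D$ on which $f>0$ and (A2) holds. Define

$$N_j(z)=\frac1{\sqrt{\ell nh^d}}\sum_{i=1}^n\Big\{(\nabla^jK)\Big(\frac{z-X_i}h\Big)-\mathbb E(\nabla^jK)\Big(\frac{z-X_i}h\Big)\Big\},\qquad W_j=sN_j .$$

The first lemma follows from standard uniform bounds for the KDE; compare [7].

**Lemma 2.** *There is a constant $C$ such that w.h.p. the following hold uniformly on $U$, with deterministic bounds for the remainders. For $j=2,3$,*

$$\|W_j(z)\|\le C,\qquad \|W_j(z)-W_j(z')\|\le C\|z-z'\|/h.\tag{4}$$

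*Moreover,*

$$\begin{aligned}\nabla\widehat g&=\nabla g+O(h^2(1+a_n)),\\ \nabla^2\widehat g&=\nabla^2g+ha_nW_2+o(h(1+a_n)),\\ \nabla^3\widehat g&=\nabla^3g+a_nW_3+o(1+a_n).\end{aligned}\tag{5}$$

The next two lemmas show that, over $h^{-\beta}$ windows, the noise fills the ellipsoid $\|\cdot\|_K^2\le2\beta\nu$ and asymptotically does not leave it.

**Lemma 3.** *Let $x\in\mathcal D$ and $0\le\beta<t$. There is $\rho>0$ with the following property. If deterministic sets $T_n\subset B_\rho(x)$ can be covered by $O(h^{-\beta})$ balls of radius $h$, then w.h.p.*

$$\sup_{z\in T_n}\|W_j(z)\|_K^2\le2t\,\nu(x),\qquad j=2,3.$$

**Lemma 4.** *Let $0<\beta_0<\beta$ and $\epsilon>0$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $Y\subset\mathcal D$ be a deterministic set of at least $h^{-\beta}$ points with mutual distances at least $3h\ell$. Let the symmetric matrix $G$ and the symmetric $3$-tensor $S$ satisfy*

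$$\|G\|_K^2+\|S\|_K^2\le2\beta_0\min_Y\nu.$$

*Then, with probability at least $1-\exp(-h^{-c})$, some $y\in Y$ has $\|W_2(y)-G\|+\|W_3(y)-S\|\le\epsilon$.*

### 4.2 Traps and Repellers

A window with suitable noise captures a ball of starting points whose radius is of order $h$. The following statement is deterministic.

**Lemma 5.** *Fix a sample for each $n$. Let $B_h(y_n)\subset\mathcal D$, and let $\kappa_n>0$ satisfy $\alpha_n\kappa_n\to0$. Let $\Pi_\circ$ be an orthogonal projection of rank $d-k$, and let $J_\circ=\Pi_\circ J_\circ$ be Hurwitz on the range of $\Pi_\circ$. Suppose that*

*(i) $\widehat\xi(y_n)=o(\kappa_nh)$;*

*(ii) there is $C$ such that, for every small $\delta>0$ and all $n\ge n(\delta)$,*

$$\widehat\lambda_k>\widehat\lambda_{k+1}\quad\text{and}\quad\|\widehat\Pi-\Pi_\circ\|+\|\kappa_n^{-1}J_{\widehat\xi}-J_\circ\|\le C\delta\qquad\text{on }B_{\delta h}(y_n).$$

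*Then there is $\delta'>0$ such that, for large $n$, every sequence (1) started in $B_{\delta'h}(y_n)$ stays in $B_h(y_n)$ and converges to a point of $\mathcal R_{\rm stable}(\widehat g)$.*

For the converse direction, let $\mathcal C$ be the set of pairs $(H,e)$, with $H$ symmetric, such that $e$ lies in the span of some orthonormal eigenvectors belonging to the $k$ largest eigenvalues of $H$. This set is closed, because the set of orthonormal frames is compact.

**Lemma 6.** *Every $z\in\widehat{\mathcal X}_n$ satisfies $(\nabla^2\widehat g(z),\nabla\widehat g(z))\in\mathcal C$. If $\tau_n$ is bounded, then w.h.p. every point of $\widehat{\mathcal X}_n$ is a non-repelling zero of $\widehat\xi$.*

## 5 The Transition from the Stable Ridge to the Static Ridge

We can now state the main result.

**Theorem 1.** *Suppose $\omega_n\to0$ and $\tau_n\to\tau\in[0,\infty]$. Let $x$ be a regular point.*

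*(a) If $\tau<\tau_*(x)$, there is $\rho>0$ such that $\Delta_n(x)\ge\rho$ w.h.p.*

*(b) If $\tau>\tau_*(x)$, then $\Delta_n(x)\le h^\theta$ w.h.p. for every $\theta<1-\tau_*(x)/\tau$.*

*(c) If $0<\tau_*(x)<\tau<\infty$, this exponent is exact:*

$$\frac{\log\Delta_n(x)}{\log h}\longrightarrow1-\frac{\tau_*(x)}{\tau}\quad\text{in probability.}$$

*(d) If $\tau=0$ and $x\in\mathcal R$, then $\Delta_n(x)\le h$ w.h.p.*

Compactness turns this into a statement about the whole output. Put

$$\mathcal R^{(\tau)}=\{x\in\mathcal Z:\tau_*(x)\le\tau\}.$$

**Corollary 1.** *Suppose $\omega_n\to0$ and $\tau_n\to\tau$. The following limits hold in probability.*

*(a) If $\tau=\infty$ and regular points are dense in $\mathcal Z$, then $d_H(\widehat{\mathcal X}_n,\mathcal Z)\to0$.*

*(b) If $\tau<\infty$ and (A3) holds, then*

$$d(\widehat{\mathcal X}_n\,|\,\mathcal R^{(\tau)})\to0\qquad\text{and}\qquad d(\mathcal R\cup\{\tau_*<\tau\}\,|\,\widehat{\mathcal X}_n)\to0.$$

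*Consequently $d_H(\widehat{\mathcal X}_n,\mathcal R^{(\tau)})\to0$, unless $\tau$ belongs to a countable set that depends only on $g$, $k$ and $\mathcal D$.*

**Remark 2.** If $h\asymp n^{-1/(d+6)}$, then $\tau_n\asymp\log n$ and $\omega_n\to0$. Part (a) therefore applies to the original algorithm, started at the unperturbed data. It recovers every repelling branch of the static ridge. The usual final test $\widehat\lambda_{k+1}<0$ removes none of these points, since by (5) it holds on all of $\mathcal D$ w.h.p.

## 6 Breakdown, Consistency and Rates

### 6.1 The Second Transition

When $\omega_n$ does not tend to zero, the noise can rotate the eigenvectors by a fixed angle and so create zeros of $\widehat\xi$ away from $\mathcal Z$. Let $\mathcal H$ be the open cone of symmetric matrices with $\lambda_k>\lambda_{k+1}$. For $H\in\mathcal H$, let $\mathcal P(H)$ be the projection onto its trailing eigenspace. Define

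$$\omega_*(x)=\frac1{2d\,\nu(x)}\inf\big\{\|G\|_K^2:\ \nabla^2g(x)+G\in\mathcal H,\ \ \mathcal P(\nabla^2g(x)+G)\nabla g(x)=0\big\}.$$

**Theorem 2.** *Suppose $\omega_n\to\omega\in(0,\infty]$. Let $x\in\mathrm{int}(\mathcal D)$ with $\nabla g(x)\ne0$. Then statements (a)–(c) of Theorem 1 hold with $(\omega,\omega_*)$ in place of $(\tau,\tau_*)$. Moreover, $\omega_*<\omega$ on a neighborhood in $\mathbb R^d$ of every regular point.*

For example, the density-optimal order $h\asymp n^{-1/(d+4)}$ gives $\omega=\infty$. The output then approaches every non-critical interior point of $\mathcal D$.

### 6.2 Criteria for Consistency

Together, the two theorems determine which bandwidths estimate each ridge. Let $\tau_{\max}=\max_{\mathcal Z}\tau_*$. Consistency means that the Hausdorff distance tends to zero in probability.

**Corollary 2.** *Suppose (A3) holds.*

*(a) $\widehat{\mathcal X}_n$ is consistent for the static ridge $\mathcal Z$ if $\omega_n\to0$ and $\liminf\tau_n>\tau_{\max}$. It is consistent only if $\omega_n\to0$ and $\liminf\tau_n\ge\tau_{\max}$.*

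*(b) Suppose that $\mathcal R^{(0)}$ is the closure of $\mathcal R$, and that some component of $\mathcal Z$ contains both a stable and a repelling point. Then $\widehat{\mathcal X}_n$ is consistent for the stable ridge $\mathcal R$ if and only if $nh^{d+6}/\log n\to\infty$.*

### 6.3 The Rate for the Static Ridge

**Theorem 3.** *Suppose (A3) holds.*

*(a) If $\tau_n\to\infty$ and $\omega_n\to0$, then for every $\theta\in(0,1)$ there are $c,C>0$ such that w.h.p.*

$$c\sqrt{\omega_n}\le d_H(\widehat{\mathcal X}_n,\mathcal Z)\le C(\sqrt{\omega_n}+h^\theta).$$

*In particular, the error is $n^{-1/(d+6)+o_P(1)}$ when $h\asymp n^{-1/(d+6)}$.*

*(b) If $\mathcal Z$ contains a repelling point, then for every bandwidth sequence satisfying (B1),*

$$(n/\log n)^{1/(d+6)}\,d_H(\widehat{\mathcal X}_n,\mathcal Z)\to\infty\quad\text{in probability.}$$

**Remark 3.** Part (b) holds however smooth $f$ is. For comparison, [15] obtains the faster rate $n^{-2/(d+8)}$, up to logarithms, for the stable ridge of a ridge-regular $C^4$ density. SCMS needs noise to reach a repelling branch, and the same noise limits its accuracy.

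## 7 Discussion

The static and stable ridges are the two ends of a one-parameter family of limits of SCMS, and the bandwidth selects the member of the family. This matters when comparing outputs across bandwidths. A gap in a filament can close as $h$ decreases even though the static ridge is already located accurately at both bandwidths.

Our results concern the output as a set. They do not determine what proportion of trajectories end on repelling branches, nor what happens at a point with $\tau_*(x)=\tau>0$. They also assume a vanishing step size. The constant step size of [15] replaces the Hurwitz condition by $|1+\alpha\mu|<1$, and its behavior when $\tau_n\to\infty$ remains open.

## Appendix A. Examples

### A.1 The Qiao–Polonik Pitchfork

Take $g=f$, with $f(u,v)=\frac38(1-u^2)v$ near $\mathcal D=[-0.9,0.9]\times[0.1,1.5]$. This is the counterexample of [16]. As computed in [15, Appendix A], its static ridge consists of the axis $u=0$ and two stable wings that meet it at $v=1/\sqrt2$.

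On the axis,

$$\mathrm{tr}\,J_\xi=\frac{3(1-2v^2)}{8v},\qquad \|w_2\|=\frac1{2v},\qquad \nu=\frac{3v}8.$$

All interior ridge points other than the junction are regular. Proposition 1(a) gives

$$\tau_*(0,v)=\frac{8\pi(1-2v^2)^2}{v},\qquad 0.1\le v\le 1/\sqrt2 .$$

This function is decreasing in $v$. Thus, as $\tau$ increases, SCMS recovers the missing branch from the junction downwards. It reaches $v=1/2$ at $\tau=4\pi$ and the bottom of $\mathcal D$ at $\tau\approx241$. For scale, $n=10^6$ and $h=0.1$ give $\tau_n\approx230$.

### A.2 Closed Ridges with Repelling Points

We check that (A3) is compatible with repelling points for all $k$ and $d$. Let $\mathcal D$ be a thin closed tube around a smooth closed $k$-manifold $\mathcal M$, and start from $g=1-\frac12\mathrm{dist}(\cdot,\mathcal M)^2$. Then (A2) holds and $\xi\ne0$ on $\partial\mathcal D$. Both properties survive $C^2$-small perturbations. We make three such perturbations.

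1. Fix $x_0\in\mathcal M$ and add $\langle b,\cdot\rangle$, with $b\neq0$ small and tangent to $\mathcal M$ at $x_0$. Then $x_0$ is a non-critical zero of $\xi$, and $J_\xi(x_0)|_{E_\perp}=-I+O(\|b\|)$.
2. Add $\epsilon^3\chi((\cdot-x_0)/\epsilon)$, with $\epsilon$ small. Here $\chi$ is smooth and compactly supported, and near $0$ it is the cubic form with third derivative $-2S_0$, for the tensor $S_0$ in (9) below. The restricted Jacobian becomes $I+O(\|b\|)$.
3. Add a small generic linear function. By parametric transversality, this gives the rank condition and nondegenerate critical points. The repelling zero persists by the implicit function theorem.

Since the tube is thin, both $g$ and $\exp g$ extend to densities satisfying (A1).

## Appendix B. Proofs

### B.1 Proofs for Section 3

We begin with formulas used throughout. The map $\mathcal P$ is smooth on $\mathcal H$ and homogeneous of degree zero. Define a matrix $\mathcal L(H,e,S)$ by

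$$\mathcal L(H,e,S)u=D\mathcal P(H)[S(u,\cdot,\cdot)]\,e.$$

It is linear in each of $e$ and $S$, and homogeneous of degree $-1$ in $H$. By the chain rule,

$$J_\xi=\Pi\nabla^2g+\mathcal L(\nabla^2g,\nabla g,\nabla^3g).\tag{6}$$

The same formula holds for $\widehat g$ wherever its eigengap is positive.

Suppose $\mathcal P(H)e=0$, and define $v_i,w_i$ from $(H,e)$ as in (3). First-order perturbation of a spectral projection gives

$$D\mathcal P(H)[G]=-\sum_{b\le k<i}\frac{G(v_b,v_i)}{\lambda_b-\lambda_i}(v_bv_i^\top+v_iv_b^\top).$$

Therefore

$$D\mathcal P(H)[G]\,e=-\sum_{i>k}G(w_i,v_i)\,v_i.\tag{7}$$

In particular, $\mathcal L(H,e,S)$ maps into the trailing eigenspace, and

$$\langle v_i,\mathcal L(H,e,S)v_j\rangle=-S(w_i,v_i,v_j),\qquad i,j>k.\tag{8}$$

If $e\ne0$, then $\langle e,w_i\rangle\ge\|e\|^2/(\lambda_1-\lambda_d)>0$. Taking $G=ev_i^\top+v_ie^\top$ shows that the linear map of $G$ in (7) is onto the trailing eigenspace. Furthermore,

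$$S_0(H,e):=\nabla_u^3\Big[\frac{\langle e,u\rangle}2\sum_{i>k}\frac{\langle v_i,u\rangle^2}{\langle e,w_i\rangle}\Big]\quad\text{satisfies}\quad\mathcal L(H,e,S_0)\,\mathcal P(H)=-\mathcal P(H).\tag{9}$$

For $x\in\mathcal Z$, write $\mathcal L_x(S)=\mathcal L(\nabla^2g(x),\nabla g(x),S)$. The Jacobian at $x$ of the projected gradient of $g_S$ is $J_\xi(x)+\mathcal L_x(S)$, and it maps into $E_\perp(x)$. Its spectrum thus consists of $k$ zeros and the spectrum of its restriction to $E_\perp(x)$. The point $x$ is stable for $g_S$ exactly when this restriction is Hurwitz.

**Proof of Lemma 1.** If $\nabla g(x)=0$, then $x$ is stable by (6) and (A2), and both the infimum and the minimum are zero.

Otherwise, adding $tS_0$ to $S$ subtracts $tI$ from the restricted Jacobian. Taking $t$ large shows that the infimum is finite. Letting $t\downarrow0$ shows that the closed set of tensors making $x$ non-repelling is the closure of the set making $x$ stable. This identifies the infimum with the stated minimum.

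A tensor that stabilizes $x$ also stabilizes nearby points of $\mathcal Z$, so $\tau_*$ is upper semicontinuous. If $x_i\to x$, the minimizing tensors at $x_i$ are therefore bounded, and each of their limit points makes $x$ non-repelling. This gives lower semicontinuity. ∎

**Proof of Proposition 1.** For a homogeneous cubic polynomial $p$, Plancherel's identity gives

$$\int(p(\partial)K)^2=c_d\,\mathbb E\,p(\zeta)^2,\qquad c_d=\tfrac18(4\pi)^{-d/2},\quad\zeta\sim N(0,I_d).$$

For a surjective linear map $L$, we also have

$$\min\{\|S\|_K^2:LS=M\}=\langle M,(L\Sigma_3L^*)^{-1}M\rangle.$$

(a) By (8), stability means $S(w_d,v_d,v_d)>\mathrm{tr}\,J_\xi(x)$. Since $w_d\perp v_d$, the functional $LS=S(w_d,v_d,v_d)$ has $L\Sigma_3L^*=3c_d\|w_d\|^2$. Substituting in (2) gives the formula.

(b) Put $e=\nabla g(x)$, so that $w_i=e/(\lambda_1-\lambda_i)$. Let $M=LS$ be the restriction of $S(e,\cdot,\cdot)$ to $E_\perp$. By (6) and (8), the restricted Jacobian is

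$$\mathrm{diag}(\lambda_1-\lambda_i)^{-1}(Q-M).$$

This matrix is similar to a symmetric matrix congruent to $Q-M$. It is therefore Hurwitz exactly when $M-Q$ is positive definite.

For a symmetric matrix $A$ on $E_\perp$,

$$\langle A,L\Sigma_3L^*A\rangle=c_d\|e\|^2\{2\|A\|_F^2+(\mathrm{tr}A)^2\}.$$

Inverting this form separately on scalar and traceless matrices gives

$$\min_{LS=M}\|S\|_K^2=\frac1{2c_d\|e\|^2}\Big\{\|M\|_F^2-\frac{(\mathrm{tr}M)^2}{d+1}\Big\}.$$

In a basis diagonalizing $Q$, replacing $M$ by its diagonal preserves the constraint and does not increase this expression. The formula follows. ∎

### B.2 Proofs for Section 4

**Proof of Lemma 2.** For $j\le4$, the summands of $N_j$ are bounded and have variance $O(h^d)$. Since $\ell/(nh^d)\to0$, Bernstein's inequality gives $\mathbb P(\|N_j(z)\|>t)\le Ch^{ct^2}$ for each fixed $t$ and large $n$, uniformly in $z$.

Each $N_j$ is deterministically Lipschitz with constant $O(n^2)$. Take $t$ large and apply a union bound over a grid of mesh $n^{-2}$. This shows that w.h.p. $N_0,\dots,N_4$ are bounded by a constant on a ball containing $U$. Since $\nabla N_j=N_{j+1}/h$ and $s$ is Lipschitz on $U$, we obtain (4).

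Next,

$$\nabla^j(\widehat f-\mathbb E\widehat f)=a_nh^{3-j}N_j.$$

By (A1) and the symmetry of $K$, the bias of $\nabla^j\widehat f$ on $U$ is $O(h^2)$ for $j\le1$, $o(h)$ for $j=2$, and $o(1)$ for $j=3$. This proves (5) for $g=f$.

For $g=\log f$, note that $h^2a_n\to0$ by (B1), so $\widehat f$ and $\nabla\widehat f$ are uniformly consistent. The tensor $\nabla^j\log\widehat f$ equals $\nabla^j\widehat f/\widehat f$ plus terms involving lower derivatives. The errors in these terms are $O(h^2(1+a_n))$ for $j=2$ and $O(h(1+a_n))$ for $j=3$. The remainders in (5) absorb them, as well as the error from replacing $1/\widehat f$ by $s$. ∎

**Proof of Lemma 3.** By duality, $\|W\|_K=\max\{\langle A,W\rangle:\langle A,\Sigma_jA\rangle=1\}$. For any such $A$,

$$\mathrm{Var}\,\big\langle A,(\nabla^jK)((z-X_1)/h)\big\rangle\le h^d(f(z)+o(1)).$$

Hence, for fixed $u>0$, Bernstein's inequality gives

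$$\mathbb P(\langle A,W_j(z)\rangle>u)\le h^{u^2/(2\nu(z))+o(1)}$$

uniformly on $U$.

Choose $\beta<t_1<t_2<t$. Finitely many tensors $A$ suffice to approximate the norm within any prescribed factor. Thus, for small $\rho$ and large $n$,

$$\mathbb P\big(\|W_j(z)\|_K^2>2t_2\nu(x)\big)\le Ch^{t_1},\qquad z\in B_\rho(x).$$

The set $T_n$ has an $(h/\ell)$-net of $O(h^{-\beta}\ell^d)$ points. A union bound controls $W_j$ on this net. By (4), passing from the net to $T_n$ changes $W_j$ by $O(1/\ell)$. ∎

**Proof of Lemma 4.** All estimates below are uniform in $Y,G,S$. Put

$$q=\langle\Sigma_2^{-1}G,\nabla^2K\rangle+\langle\Sigma_3^{-1}S,\nabla^3K\rangle .$$

Since $\nabla^2K$ is even and $\nabla^3K$ is odd,

$$\int q\,\nabla^2K=G,\qquad\int q\,\nabla^3K=S,\qquad\int q^2=\|G\|_K^2+\|S\|_K^2.$$

For a counting measure $\mathcal N$, define

$$\widetilde W_j(y)=\frac{s(y)}{\sqrt{\ell nh^d}}\int_{B_{h\ell}(y)}(\nabla^jK)\Big(\frac{y-v}h\Big)\{\mathcal N(dv)-nf(v)\,dv\}.$$

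When $\mathcal N=\sum_i\delta_{X_i}$, the Gaussian tails and $\ell\asymp\log n$ give $W_j-\widetilde W_j=o(1)$ deterministically. Let $E_y$ be the event that $\|\widetilde W_2(y)-G\|+\|\widetilde W_3(y)-S\|\le\epsilon/2$.

First let $\mathcal N$ be a Poisson process with intensity $nf$, and denote its law by $\mathbb P_0$. The events $E_y$, $y\in Y$, are independent because the balls $B_{h\ell}(y)$ are disjoint.

Fix $y$. Let $\mathbb P_1$ be the Poisson law whose intensity is $nf(1+\eta)$, where

$$\eta(v)=\frac{a_nh^3\,q((y-v)/h)}{s(y)f(v)}\,\mathbf 1\{v\in B_{h\ell}(y)\}.$$

This is a valid intensity for large $n$, since $\sup|\eta|\to0$. Under $\mathbb P_1$, the pair $(\widetilde W_2(y),\widetilde W_3(y))$ has mean $(G,S)+o(1)$ and variance $O(1/\ell)$. Hence $\mathbb P_1(E_y)\to1$.

Using $na_n^2h^{d+6}=\ell$, we find

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=n\int f\{(1+\eta)\log(1+\eta)-\eta\}\le(1+o(1))\frac{\ell\int q^2}{2\nu(y)}\le(\beta_0+o(1))\ell .$$

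The entropy inequality $\mathbb P_1(E)\log(1/\mathbb P_0(E))\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2$ now gives $\mathbb P_0(E_y)\ge h^{\beta_0+o(1)}$. By independence, the $\mathbb P_0$-probability that no $E_y$ occurs is at most $\exp(-h^{\beta_0-\beta+o(1)})$.

Finally, condition on $\mathcal N(\mathbb R^d)=n$. This event has probability at least $1/(3\sqrt n)$, and conditionally on it $\mathcal N$ has the law of the sample. The claim follows with $c=(\beta-\beta_0)/2$. ∎

**Proof of Lemma 5.** The matrix $M_\circ=J_\circ\Pi_\circ-(I-\Pi_\circ)$ is block diagonal and Hurwitz. By Lyapunov's theorem, its quadratic form is negative definite in some inner product, whose norm we denote by $\|\cdot\|_\circ$. Consequently there are $\gamma,\eta>0$ such that

$$\|(I+tM)u\|_\circ\le(1-\gamma t)\|u\|_\circ\qquad\text{whenever }\|M-M_\circ\|\le\eta,\ \ 0<t\le\eta.\tag{10}$$

In particular, every such $M$ is Hurwitz.

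By (ii), we can fix $\delta\le1$ so that, for large $n$ and all $z,z'\in\mathcal B:=B_{\delta h}(y_n)$, the matrix

$$M(z,z')=\kappa_n^{-1}J_{\widehat\xi}(z')\widehat\Pi(z)-(I-\widehat\Pi(z))$$

is within $\eta$ of $M_\circ$. Suppose $x_m,x_{m+1}\in\mathcal B$. Since $\widehat\Pi\widehat\xi=\widehat\xi$, integration along the segment between them gives

$$\widehat\xi(x_{m+1})=(I+\alpha_n\kappa_n\overline M)\,\widehat\xi(x_m),$$

where $\overline M$ is the average of $M(x_m,\cdot)$ over that segment. By (10), $\|\widehat\xi\|_\circ$ contracts by the factor $1-\gamma\alpha_n\kappa_n$.

Now let $x_0\in B_{\delta'h}(y_n)$, with $\delta'<\delta$. As long as $x_0,\dots,x_m\in\mathcal B$, summing the geometric series and using (i) and (ii) gives

$$\sum_{i\le m}\|x_{i+1}-x_i\|\le C'\kappa_n^{-1}\|\widehat\xi(x_0)\|\le C''(\delta'+o(1))h .$$

For small $\delta'$, this forces $x_{m+1}\in\mathcal B$. By induction, the sequence stays in $\mathcal B$ and converges to a zero $z$ of $\widehat\xi$. At that point, $M(z,z)$ has the diagonal blocks $\kappa_n^{-1}J_{\widehat\xi}(z)|_{\widehat E_\perp}$ and $-I$. Since it is Hurwitz, $z$ is stable. ∎

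**Proof of Lemma 6.** Both claims are immediate for the plug-in estimator. Along a convergent sequence (1), we have $\widehat\xi(x_m)\to0$ and $(\nabla^2\widehat g(x_m),\nabla\widehat g(x_m)-\widehat\xi(x_m))\in\mathcal C$. The first claim follows because $\mathcal C$ is closed.

For the second, we use the saddle-avoidance argument of [10]. By Lemma 2, (6) and (B2), w.h.p. $\widehat\xi$ is smooth on $U$ and $\alpha_n\|J_{\widehat\xi}\|<1$ there. Fix such a sample. Then $F(z)=z+\alpha_n\widehat\xi(z)$ is a local diffeomorphism. At a repelling zero, its derivative has an eigenvalue of modulus greater than one.

By the center-stable manifold theorem [17, Theorem III.7], such a fixed point has a neighborhood with the following property: the points whose forward orbits stay in it lie in a $C^1$ disc of dimension less than $d$. Countably many such neighborhoods cover the repelling zeros. A sequence converging to a repelling zero eventually lies in one of the corresponding discs. Local diffeomorphisms pull null sets back to null sets, so the starting points of these sequences form a null set. By (B3), $\mathcal I_n$ almost surely avoids it. ∎

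### B.3 Proofs for Section 5

We use the following convention. If a bound with tolerance $\epsilon$ holds w.h.p. for every fixed $\epsilon>0$, it also holds w.h.p. for some deterministic sequence $\epsilon_n\to0$. We intersect finitely many such events and argue deterministically along an arbitrary sequence of outcomes in them. In particular, we may assume (4), (5) and $d(\mathcal D|\mathcal I_n)=o(h)$. Lemma 5 then implies that $\widehat{\mathcal X}_n$ meets $B_h(y_n)$.

With this convention, Lemma 4 takes the following form.

**(P)** Suppose deterministic $3h\ell$-separated sets $Y_n$ shrink to $x$ and have at least $h^{-\beta+o(1)}$ points. If $\|G\|_K^2+\|S\|_K^2<2\beta\nu(x)$, there are $y_n\in Y_n$ with $(W_2,W_3)(y_n)\to(G,S)$. By (4), we then have $(W_2,W_3)=(G,S)+O(\delta)+o(1)$ on $B_{\delta h}(y_n)$.

When $\omega_n=h^2a_n^2\to0$, the Hessian estimate is uniformly consistent. Write $\widehat\xi-\xi=\widehat\Pi(\nabla\widehat g-\nabla g)+(\widehat\Pi-\Pi)\nabla g$. Then (5) gives, uniformly on $U$,

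$$\widehat\xi=\xi+ha_n\,D\mathcal P(\nabla^2g)[W_2]\,\nabla g+o\big(h(1+a_n\|\nabla g\|)\big).\tag{11}$$

Finally, let $x$ be an interior zero of $\xi$ at which $J_\xi$ has rank $d-k$. Near $x$, the map $z\mapsto\Pi(x)\xi(z)$ is a $C^1$ submersion into $E_\perp(x)$ with the same zeros as $\xi$. Hence $\mathcal Z$ is a $C^1$ manifold of dimension $k$ near $x$, and

$$\mathrm{dist}(z,\mathcal Z)\le C\|\xi(z)\|\quad\text{for $z$ near }x.\tag{12}$$

For $0<\theta<1$, the set $\mathcal Z\cap B_{h^\theta/2}(x)$ therefore contains a $3h\ell$-separated set $Y_n(x,\theta)$ with $h^{-k(1-\theta)+o(1)}$ points. Under (A3), compactness makes this uniform in $x\in\mathcal Z$ and extends (12) to all of $\mathcal D$.

**Proof of Theorem 1.**

*Part (b) for $\tau<\infty$.* We may assume $0<\theta<1-\tau_*(x)/\tau$. By (2), there is a stabilizing tensor $S$ with

$$\|S\|_K^2<2k(1-\theta)\tau\,\nu(x).$$

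Apply (P) to $Y_n(x,\theta)$ and the pair $(0,S/\sqrt\tau)$. Since $y_n\in\mathcal Z$ and $W_2(y_n)\to0$, equation (11) gives $\widehat\xi(y_n)=o(h)$.

On $B_{\delta h}(y_n)$, the gradient and Hessian of $\widehat g$ converge to those of $g$ at $x$, and

$$\nabla^3\widehat g=\nabla^3g(x)+S+O(\delta)+o(1).$$

By (6), Lemma 5 applies with $\kappa_n=1$, $\Pi_\circ=\Pi(x)$ and $J_\circ=J_\xi(x)+\mathcal L_x(S)$. Thus $\Delta_n(x)\le h^\theta/2+h\le h^\theta$ for large $n$.

*Part (b) for $\tau=\infty$.* Let $0<\theta<1$. Apply (P) to $Y_n(x,\theta)$ and $(0,tS_0)$, where $S_0$ is given by (9) at $x$ and $t>0$ is small. Then $\widehat\xi(y_n)=o(ha_n)$. On $B_{\delta h}(y_n)$,

$$a_n^{-1}J_{\widehat\xi}=t\mathcal L_x(S_0)+O(\delta)+o(1).$$

The matrix $t\mathcal L_x(S_0)$ equals $-tI$ on $E_\perp(x)$. By (B2), Lemma 5 applies with $\kappa_n=a_n$.

*Part (d).* Take $y_n=x$, $\kappa_n=1$ and $J_\circ=J_\xi(x)$. Since $a_n\to0$, the hypotheses of Lemma 5 follow from (5), (6) and (11).

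*Parts (a) and (c).* For $\tau<\infty$ and $0\le\theta<1$, we prove that

$$\tau(1-\theta)<\tau_*(x)\quad\Longrightarrow\quad\Delta_n(x)\ge\rho h^\theta\ \text{ w.h.p., for some }\rho>0.\tag{13}$$

Taking $\theta=0$ gives (a). Letting $\theta$ decrease to $1-\tau_*(x)/\tau$, and using (b), gives (c).

Choose $t>k(1-\theta)$ with $t\tau<k\tau_*(x)$. By Lemma 1, every matrix in the compact set

$$\mathcal K=\{J_\xi(x)+\mathcal L_x(S):\ \|S\|_K^2\le2t\tau\,\nu(x)\}$$

has an eigenvalue with positive real part. The same is true of every matrix within some distance $\eta>0$ of $\mathcal K$.

By (11) and (12), for small $\rho$ all zeros of $\widehat\xi$ in $B_{\rho h^\theta}(x)$ lie in the deterministic set

$$T_n=\{z\in B_{\rho h^\theta}(x):\ \mathrm{dist}(z,\mathcal Z)\le Ch\}.$$

This set is covered by $O(h^{-k(1-\theta)})$ balls of radius $h$. By Lemma 3, w.h.p. $\|W_3\|_K^2\le2t\nu(x)$ on $T_n$.

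After decreasing $\rho$ if necessary, (4)–(6) give, for large $n$,

$$\big\|J_{\widehat\xi}(z)-J_\xi(x)-\mathcal L_x(\sqrt\tau\,W_3(z))\big\|<\eta,\qquad z\in T_n .$$

Hence every zero of $\widehat\xi$ in $B_{\rho h^\theta}(x)$ is repelling. Lemma 6 now gives (13). ∎

**Proof of Corollary 1.**

(a) By (11), $\widehat\xi\to\xi$ uniformly on $\mathcal D$. The estimated eigengap is positive there, so the points of $\widehat{\mathcal X}_n$ are zeros of $\widehat\xi$ by Lemma 6. Hence $d(\widehat{\mathcal X}_n|\mathcal Z)\to0$. For the other direction, apply Theorem 1(b) to a finite $\epsilon$-net of $\mathcal Z$ consisting of regular points.

(b) Under (A3), the non-regular points of $\mathcal Z$ are the finitely many critical points, and these are stable. Consider the compact set of points of $\mathcal D$ at distance at least $\epsilon$ from $\mathcal R^{(\tau)}$. Each of its points either has $\xi\ne0$ or is regular with $\tau_*>\tau$. By (11) or Theorem 1(a), it has a neighborhood that w.h.p. misses $\widehat{\mathcal X}_n$. A finite subcover proves the first limit.

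The set $\mathcal R\cup\{\tau_*<\tau\}$ is relatively open in $\mathcal Z$, so it has finite $\epsilon$-nets of regular points. Theorem 1(b) and (d) give the second limit.

Finally, $\{\tau_*<\tau\}$ is dense in $\mathcal R^{(\tau)}$ unless $\tau$ is a local minimum value of $\tau_*$. Each such value is the infimum of $\tau_*$ over a member of a countable base, so there are only countably many. ∎

### B.4 Proofs for Section 6

**Proof of Theorem 2.** Write $H=\nabla^2g(x)$ and $e=\nabla g(x)$. Here $ha_n\to\sqrt\omega$, while $h^2a_n\to0$ by (B1).

*Upper bound on $\Delta_n(x)$.* Let $0<\theta<1-\omega_*(x)/\omega$. There is a matrix $G$ with $\|G\|_K^2<2d(1-\theta)\nu(x)$ such that

$$H_\circ=\omega^{-1/2}H+G\in\mathcal H,\qquad\mathcal P(H_\circ)e=0.$$

For finite $\omega$, this follows from the definition of $\omega_*$ by scaling. For $\omega=\infty$, take $G$ to be a small negative multiple of an orthogonal projection of rank $d-k$ that annihilates $e$.

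The ball $B_{h^\theta/2}(x)$ contains $h^{-d(1-\theta)+o(1)}$ points that are $3h\ell$-separated. Apply (P) to these points and to $(G,tS_0)$, with $S_0=S_0(H_\circ,e)$ and $t>0$ small. By (5), $\nabla^2\widehat g(y_n)/(ha_n)\to H_\circ$, and so $\widehat\xi(y_n)\to0$.

On $B_{\delta h}(y_n)$, we have $\widehat\Pi=\mathcal P(H_\circ)+O(\delta)+o(1)$. By (6) and homogeneity,

$$hJ_{\widehat\xi}=h\widehat\Pi\nabla^2\widehat g+\mathcal L\Big(\frac{\nabla^2\widehat g}{ha_n},\nabla\widehat g,\frac{\nabla^3\widehat g}{a_n}\Big)=t\mathcal L(H_\circ,e,S_0)+O(\delta)+o(1).$$

By (9) and (B2), Lemma 5 applies with $\kappa_n=1/h$. Thus $\Delta_n(x)\le h^\theta$ w.h.p.

*Lower bound on $\Delta_n(x)$.* Let $0\le\theta<1$ satisfy $\omega(1-\theta)<\omega_*(x)$. Choose $t>d(1-\theta)$ with $t\omega<d\,\omega_*(x)$. The compact set

$$\{(H+G,e):\ \|G\|_K^2\le2t\omega\,\nu(x)\}$$

is disjoint from $\mathcal C$. Indeed, suppose a leading eigenspace of $H+G$ contained $e$. Adding a small positive multiple of the projection onto that space would open the eigengap, and would contradict the definition of $\omega_*(x)$.

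This compact set is therefore at positive distance from $\mathcal C$. Apply Lemma 3 with $T_n=B_{\rho h^\theta}(x)$ and $\beta=d(1-\theta)$. For small $\rho$, (5) shows that w.h.p. $(\nabla^2\widehat g,\nabla\widehat g)\notin\mathcal C$ throughout $T_n$. By Lemma 6, $\Delta_n(x)\ge\rho h^\theta$. Statements (a)–(c) follow as in Theorem 1.

For the last claim, let $x$ be regular and $z\to x$. Choose rotations $O_z\to I$ that carry the direction of $\nabla g(x)$ to that of $\nabla g(z)$. The matrix $O_zHO_z^\top-\nabla^2g(z)$ is admissible in the definition of $\omega_*(z)$ and tends to zero. Hence $\omega_*(z)\to0$. ∎

**Proof of Corollary 2.** It suffices to consider subsequences along which $\tau_n\to\tau$ and $\omega_n\to\omega$ in $[0,\infty]$.

(a) Sufficiency follows from Corollary 1. If $\omega>0$, Theorem 2 provides a point outside $\mathcal Z$ that is approached by $\widehat{\mathcal X}_n$. If $\tau<\tau_{\max}$, Theorem 1(a) provides a point of $\mathcal Z$ that is not approached. In either case consistency fails.

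(b) The stated condition is equivalent to $\tau_n\to0$, and it is sufficient by Corollary 1(b). Suppose $\tau>0$. By Lemma 1 and connectedness, some $x\in\mathcal Z$ has $0<\tau_*(x)<\tau$. This point is regular and lies outside the closure of $\mathcal R$. However, $\Delta_n(x)\to0$ in probability, by Theorem 1(b) if $\omega=0$ and by Theorem 2 if $\omega>0$. ∎

**Proof of Theorem 3.**

*Part (a), upper bound.* Equations (11) and (12) give $d(\widehat{\mathcal X}_n|\mathcal Z)\le Cha_n=C\sqrt{\omega_n}$. For the other direction, we need an argument that is uniform near the critical points.

The critical points are nondegenerate, and $\mathcal Z$ is a compact manifold of positive dimension. Hence there are deterministic sets $\mathcal Z_n\subset\mathcal Z$ of $O(h^{-d})$ points such that

$$d(\mathcal Z|\mathcal Z_n)=O(h^\theta),\qquad\|\nabla g\|\ge ch^\theta\ \text{ on }\mathcal Z_n .$$

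For $x\in\mathcal Z_n$, put $e_x=\nabla g(x)/\|\nabla g(x)\|$ and $S_x=tS_0(\nabla^2g(x),e_x)$. By (9), these tensors are $O(t)$ uniformly.

Fix $\theta_1\in(\theta,1)$, and then fix $t>0$ small. Apply Lemma 4 to $Y_n(x,\theta_1)$ and $(0,S_x)$, and take a union bound over $\mathcal Z_n$. For every $x\in\mathcal Z_n$, we obtain a point $y(x)\in\mathcal Z\cap B_{h^{\theta_1}}(x)$ at which $(W_2,W_3)=(0,S_x)+o(1)$, uniformly in $x$.

We claim that, for large $n$, every ball $B_h(y(x))$ meets $\widehat{\mathcal X}_n$. Otherwise, choose exceptions $x_n$ along a subsequence, and put

$$y_n=y(x_n),\qquad\sigma_n=\|\nabla g(x_n)\|,\qquad\kappa_n=1+\sigma_na_n.$$

After passing to a further subsequence, we have $x_n\to x$, $e_{x_n}\to e$, $S_{x_n}\to S$ and $1/\kappa_n\to p\in[0,1]$.

Since $h^{\theta_1}+h^2a_n=o(\sigma_n)$, we have $\nabla\widehat g=\sigma_n(e+o(1))$ on $B_h(y_n)$, and likewise for $\nabla g$. Equation (11) gives $\widehat\xi(y_n)=o(\kappa_nh)$. By (5) and (6), on $B_{\delta h}(y_n)$,

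$$\kappa_n^{-1}J_{\widehat\xi}=p\,\Pi(x)\nabla^2g(x)+(1-p)\,\mathcal L(\nabla^2g(x),e,S)+O(\delta)+o(1).$$

By (9) and continuity, the leading term maps into $E_\perp(x)$, and its restriction to that space is

$$p\,\nabla^2g(x)|_{E_\perp}-(1-p)tI.$$

This is negative definite by (A2). Lemma 5 therefore applies, which contradicts the choice of $x_n$. The claim gives $d(\mathcal Z|\widehat{\mathcal X}_n)=O(h^\theta)$.

*Part (a), lower bound.* Fix a regular point $x$ and a vector $v$ with $J_\xi(x)v\ne0$. By the surjectivity of (7), there is a matrix $G$ with

$$D\mathcal P(\nabla^2g(x))[G]\nabla g(x)=-J_\xi(x)v.$$

For small $t>0$, apply (P) to the translated sets $Y_n(x,\frac12)+tha_nv$ and the pair $(tG,tS_0)$. At the resulting points,

$$\xi(y_n)=tha_n\,(J_\xi(x)v+o(1)).$$

The noise term in (11) cancels this to leading order, so $\widehat\xi(y_n)=o(ha_n)$. Lemma 5 applies with $\kappa_n=a_n$ and $J_\circ=t\mathcal L_x(S_0)$, and yields a point $z_n\in\widehat{\mathcal X}_n\cap B_h(y_n)$. Since $\xi$ is Lipschitz near $x$ and $a_n\to\infty$, we conclude that $\mathrm{dist}(z_n,\mathcal Z)\ge cha_n=c\sqrt{\omega_n}$.

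*Part (b).* Let $r_n=(\log n/n)^{1/(d+6)}$, so that $h\asymp r_n\tau_n^{-1/(d+6)}$. Pass to a subsequence along which $\tau_n\to\tau$ and $\omega_n\to\omega$. There are three cases.

- If $\tau<\infty$, apply (13) at a repelling point, with $\theta<1$ close to one. W.h.p. the error is at least $\rho h^\theta\ge cr_n^\theta$.
- If $\tau=\infty$ and $\omega=0$, part (a) shows that w.h.p. the error is at least $ch\sqrt{\tau_n}\asymp r_n\tau_n^{1/2-1/(d+6)}$.
- If $\omega>0$, Theorem 2 shows that w.h.p. the error is at least a positive constant.

In each case, the ratio of the error to $r_n$ tends to infinity in probability. ∎
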